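\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hx}{\widehat{x}}

\begin{document}

\title{A short proof of a nonuniform Berry-Esseen bound for martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the nonuniform Berry-Esseen bound of Fan, Grama and Liu for martingales satisfying the conditional Bernstein condition. One explicit supersolution of the heat equation replaces the smoothing inequalities, the random time change and the self-bounding estimate of earlier proofs. One change of measure then gives both sides of the bound, with the original exponent and without any Cram\'er expansion.
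\end{abstract}

\noindent\textbf{AMS Subject Classification:} 60G42; 60F05; 60F10; 60E15

\section{Introduction}

Let $S_n=\xi_1+\dots+\xi_n$ be a sum of centered random variables with variance close to one, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A nonuniform Berry-Esseen bound is an estimate of $|\PP(S_n\le x)-\Phi(x)|$ that improves as $|x|$ grows. For independent summands, bounds decaying like a power of $|x|$ are due to Nagaev (1965) and Bikelis (1966). Haeusler and Joos (1988) proved a counterpart for martingales.

Exponential decay requires exponential moments. Suppose that $(\xi_i,\F_i)_{i=1,\dots,n}$ are martingale differences, with $\F_0$ trivial, and put
\[
\sigma_i^2=\E[\xi_i^2|\F_{i-1}],\qquad \langle S\rangle_n=\sum_{i=1}^n\sigma_i^2 .
\]
Relations between random variables are meant almost surely. The letter $C$ denotes positive absolute constants, which may change from line to line. We work with two conditions.
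\begin{description}
\item[(A1)] For some $\epsilon\in(0,1/2]$, all $1\le i\le n$ and all integers $k\ge2$,
\[
\big|\E[\xi_i^k|\F_{i-1}]\big|\le \tfrac12\,k!\,\epsilon^{k-2}\sigma_i^2 .
\]
\item[(A2)] For some $\delta\in[0,1]$, we have $|\langle S\rangle_n-1|\le\delta^2$.
\end{description}
Under these conditions, an inequality of de la Pe\~na (1999) gives $\PP(S_n>x)\le\exp\{-\hx^2/2\}$ for $x\ge0$, where
\begin{equation}\label{xhat}
\hx=\frac{2|x|/\sqrt{1+\delta^2}}{1+\sqrt{1+2|x|\epsilon/(1+\delta^2)}} .
\end{equation}
Fan, Grama and Liu (2017, Theorem 2.1) showed that the error of the normal approximation carries the same exponential factor: for all $x\in\R$,
\begin{equation}\label{FGL}
\big|\PP(S_n\le x)-\Phi(x)\big|\le C\,(1+x^2)\Big(\epsilon|\log\epsilon|+\frac{\delta}{1+|x|}\Big)\exp\Big\{-\frac{\hx^2}{2}\Big\}.
\end{equation}

Their proof rests on two results of Fan, Grama and Liu (2013): a uniform Berry-Esseen bound under the conjugate measure (Lemma 3.1 there), and a Cram\'er expansion derived from it (Corollary 2.1 there). The uniform bound is the hard part. Bounds of this kind are proved by the method of Bolthausen (1982), as developed by Grama and Haeusler (2000) and Fan (2019). One smooths the distribution function, expands along the martingale, and turns the sum of the remainders into an integral by a random time change. The law of the stopped martingale is then compared with the terminal law. This produces an inequality with the unknown Kolmogorov distance on both sides. The recent multivariate bound of Wu (2026) follows a similar scheme.

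Our purpose is to prove \eqref{FGL} directly. The proof is simpler in two respects. First, the sum of the remainders is never estimated through the laws of the martingale at intermediate times. We add two explicit terms to the usual test function $\Phi(s/\sqrt v)$, and they absorb the remainder pointwise at each step. The uniform bound then follows by taking an expectation. Second, we apply the same exponential tilt to $S_n$ and to the normal law, and subtract. This treats the upper and lower bounds together and makes the Cram\'er expansion unnecessary. No result on normal approximation or large deviations is assumed.

Several ingredients are borrowed. The conjugate measure goes back to Cram\'er (1938), and we use its martingale form as in Grama and Haeusler (2000). The choice of the tilt is that of Fan, Grama and Liu (2017), and Lemma \ref{lem3} is a variant of the moment estimates in their 2013 paper. Using the remaining variance as the time variable is part of Bolthausen's method, and the two-case Taylor estimate in Lemma \ref{lem2} follows Fan (2019). The idea of proving limit theorems with supersolutions is due to Petrowsky (1934); see also Khintchine (1933). Armstrong and Zeitouni (2016) used self-similar test functions for small-ball probabilities of martingales, and Ramdas and Martinez-Taboada (2026) built confidence sets from supermartingales that correct a Gaussian test step by step. The new ingredient here is the function \eqref{barrier}, which yields the rate $\epsilon|\log\epsilon|+\delta$ in the Kolmogorov distance.

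Section \ref{sec2} contains the statements and some comments. Section \ref{sec3} contains all the proofs.

\section{Main Results}\label{sec2}

We prove \eqref{FGL} in the following form.

\begin{theorem}\label{th1}
Suppose that (A1) and (A2) hold. For $x\in\R$, define $\hx$ by \eqref{xhat} and put
\begin{equation}\label{lambda}
\lambda=\frac{\hx}{\sqrt{1+\delta^2}+\epsilon\hx}\,.
\end{equation}
Then
\begin{equation}\label{main}
\big|\PP(S_n\le x)-\Phi(x)\big|\le C\Big(\epsilon|\log\epsilon|+\delta+\lambda^2\epsilon+\lambda\delta^2\Big)\exp\Big\{-\frac{\hx^2}{2}\Big\}.
\end{equation}
In particular, \eqref{FGL} holds for all $x\in\R$.
\end{theorem}

Two remarks relate this statement to earlier ones.
\begin{enumerate}
\item For $x\ge0$ we have $1-\Phi(x)\le1-\Phi(\hx)$ and $e^{-\hx^2/2}\le C(1+\hx)(1-\Phi(\hx))$. Hence \eqref{main} gives
\[
\PP(S_n>x)\le\big(1-\Phi(\hx)\big)\Big[1+C(1+\hx)\big(\epsilon|\log\epsilon|+\delta+\lambda^2\epsilon+\lambda\delta^2\big)\Big].
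\]
This is the sharpening of de la Pe\~na's inequality in Theorem 2.2 of Fan, Grama and Liu (2017), with the same $\lambda$.

\item By an example of Bolthausen (1982), the factor $|\log\epsilon|$ cannot be removed, even for bounded differences. In our proof it comes from the logarithm in \eqref{barrier}.
\end{enumerate}

Theorem \ref{th1} will be deduced from a uniform bound. Since a change of measure perturbs the conditional variances, we only ask that they be close to a predictable sequence whose sum is almost one.

\begin{theorem}\label{th2}
Let $(\eta_i,\F_i)_{i=1,\dots,n}$ be martingale differences and $Y_k=\sum_{i=1}^k\eta_i$. Let $\gamma>0$, $\lambda\ge0$ and $\delta\in[0,1]$. Suppose that there are $\F_{i-1}$-measurable random variables $a_i$ such that, for all $i$,
\begin{gather}
0\le a_i\le\gamma^2,\qquad |a_1+\dots+a_n-1|\le\delta^2,\label{B1}\\
\big|\E[\eta_i^2|\F_{i-1}]-a_i\big|\le\lambda\gamma a_i,\qquad \E[|\eta_i|^3|\F_{i-1}]\le\gamma a_i.\label{B2}
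\end{gather}
Then
\begin{equation}\label{unif}
\sup_{y\in\R}\big|\PP(Y_n\le y)-\Phi(y)\big|\le C\Big(\gamma\log(2+1/\gamma)+\delta+\lambda^2\gamma\Big).
\end{equation}
\end{theorem}

With $\lambda=0$, this is the third moment case of Theorem 2.1 of Fan (2019), which therefore also receives a short proof.

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{sec3}

We begin with three elementary lemmas. The first two give Theorem \ref{th2}, and the third allows us to apply that theorem under the conjugate measure.

\subsection{Auxiliary results}

Fix $r>0$ and $\delta\ge0$. For $s\in\R$ and $v\ge r^2+\delta^2$, write
\[
z=\frac{s}{\sqrt v},\qquad g(z)=\frac1{1+z^2},\qquad w(s,v)=\frac{g(z)}{v^{3/2}}=\frac1{\sqrt v\,(v+s^2)},
\]
and define
\begin{equation}\label{barrier}
f(s,v)=\Phi(z)+\frac{r}{\sqrt v}\,g(z)+\frac{\delta+e^8\,r\log(v/r^2)}{\sqrt v}\,e^{-z^2/2}.
\end{equation}
The first term solves the heat equation. The second is a strict supersolution for large $|z|$, and the logarithm in the third compensates for its failure for small $|z|$. Below, subscripts of $f$ denote partial derivatives, and omitted arguments are $(s,v)$.

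\begin{lemma}\label{lem1}
For all $s\in\R$ and $v\ge r^2+\delta^2$,
\begin{equation}\label{super}
f_v-\tfrac12f_{ss}\ge\tfrac14\,r\,w .
\end{equation}
If moreover $\sqrt v\le r+2\delta$, then $f(s,v)\ge\mathbf 1_{\{s\ge0\}}$.
\end{lemma}

\begin{proof}
The operator $\partial_v-\frac12\partial_s^2$ annihilates $\Phi(z)$. For smooth $H$, it maps $v^{-1/2}H(z)$ to $-\frac12v^{-3/2}(H+zH'+H'')$. The expression $H+zH'+H''$ vanishes for $H=e^{-z^2/2}$ and equals $-g+8z^2g^3$ for $H=g$. Therefore
\[
f_v-\tfrac12f_{ss}=\frac r{v^{3/2}}\Big(\frac g2-4z^2g^3+e^{8-z^2/2}\Big).
\]
If $|z|\ge4$, then $4z^2g^3\le 4g/z^2\le g/4$. If $|z|\le4$, then $4z^2g^3\le1\le e^{8-z^2/2}$. This proves \eqref{super}.

Clearly $f\ge0$. For $z\ge0$ we have $g(z)\ge\frac12e^{-z^2/2}\ge1-\Phi(z)$, so that
\[
f\ge\Phi(z)+\frac{r+2\delta}{\sqrt v}\big(1-\Phi(z)\big).
\]
The right side is at least $1$ when $\sqrt v\le r+2\delta$.
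\end{proof}

The same weight $w$ controls the Taylor remainders of $f$. The point of the next lemma is that its constants do not depend on $r$.

\begin{lemma}\label{lem2}
For all $s,t\in\R$, $v\ge r^2+\delta^2$ and $a\ge0$, we have $f\le C$, $|f_{ss}|\le C\sqrt v\,w$ and
\begin{align}
\big|f(s+t,v)-f-tf_s-\tfrac12t^2f_{ss}\big|&\le C\,|t|^3\,w,\label{space}\\
\big|f(s,v+a)-f-af_v\big|&\le C\,a^2\,w/\sqrt v.\label{time}
\end{align}
\end{lemma}

\begin{proof}
Each term of \eqref{barrier} has the form $c(v)H(z)$, where $H'$, $H''$, $H'''$, $zH'$ and $z^2H''$ are bounded in absolute value by $Cg$. In the first term, $c=1$. In the other two, $|H|\le Cg$, and $c$, $vc'$, $v^2c''$ are linear combinations, with absolute coefficients, of
\[
\frac{\delta}{\sqrt v},\qquad \frac r{\sqrt v},\qquad \frac r{\sqrt v}\log\frac v{r^2},
\]
all of which lie in $[0,1]$. Since
\[
\partial_s^j(cH)=v^{-j/2}cH^{(j)},\qquad
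v^2\partial_v^2(cH)=v^2c''H-vc'zH'+\tfrac14c\,(3zH'+z^2H''),
\]
we obtain
\begin{equation}\label{deriv}
0\le f\le C,\qquad |\partial_s^jf|\le Cv^{(3-j)/2}w\quad(j=1,2,3),\qquad |f_{vv}|\le Cw/\sqrt v .
\end{equation}
As $w/\sqrt v$ decreases in $v$, Taylor's formula gives \eqref{time}.

For \eqref{space}, put $\rho=\sqrt{v+s^2}$. If $|t|\le\rho/2$, then $\sqrt{v+u^2}\ge\rho/2$ for all $u$ between $s$ and $s+t$. Thus $w(u,v)\le4w(s,v)$ for these $u$, and Taylor's formula applies again. If $|t|>\rho/2$, then $\sqrt v\le\rho<2|t|$, and we bound the terms separately. By \eqref{deriv}, the left side of \eqref{space} is at most
\[
C\big(1+|t|vw+t^2\sqrt v\,w\big)=C\big(\sqrt v\rho^2+|t|v+t^2\sqrt v\,\big)w\le C|t|^3w. \qedhere
\]
\end{proof}

We now return to $(\xi_i)$. Using a regular conditional law of $\xi_i$ given $\F_{i-1}$, set
\[
m_i(t)=\E[e^{t\xi_i}|\F_{i-1}],\qquad \psi_i(t)=\log m_i(t).
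\]

\begin{lemma}\label{lem3}
Suppose that (A1) holds. Then $\sigma_i^2\le12\epsilon^2$ and, for $0\le t\epsilon<1$,
\begin{equation}\label{psi}
0\le\psi_i(t)\le m_i(t)-1\le\frac{t^2\sigma_i^2}{2(1-t\epsilon)} .
\end{equation}
For $0\le t\epsilon\le1/2$, we also have
\begin{equation}\label{tilted}
|\psi_i''(t)-\sigma_i^2|\le Ct\epsilon\sigma_i^2,\qquad
\E[|\xi_i|^3e^{t\xi_i}|\F_{i-1}]\le C\epsilon\sigma_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $i$ and let $\mu_k=\E[\xi_i^k|\F_{i-1}]$. The first claim follows from $\sigma^4\le\mu_4\le12\epsilon^2\sigma^2$. By (A1) with even $k$, the conditional mean of $\cosh(t\xi)$ is finite for $|t|\epsilon<1$. In this range, therefore,
\[
m(t)=1+\sum_{k\ge2}\frac{\mu_k}{k!}\,t^k,\qquad\text{where}\quad \frac{|\mu_k|}{k!}\le\frac12\epsilon^{k-2}\sigma^2 .
\]
Since $m\ge1$ by Jensen's inequality, \eqref{psi} follows. For $0\le t\epsilon\le1/2$, termwise differentiation gives
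\[
|m'|\le Ct\sigma^2,\qquad |m''-\sigma^2|\le Ct\epsilon\sigma^2,\qquad m^{(4)}\le C\epsilon^2\sigma^2 .
\]
From $\psi''=m''/m-(m'/m)^2$ and $t^2\sigma^2\le6t\epsilon$ we get
\[
|\psi''-\sigma^2|\le|m''-\sigma^2|+\sigma^2(m-1)+(m')^2\le C(t\epsilon+t^2\sigma^2)\sigma^2\le Ct\epsilon\sigma^2 .
\]
By the Cauchy-Schwarz inequality, the conditional expectation in \eqref{tilted} is at most $(m''m^{(4)})^{1/2}\le C\epsilon\sigma^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th2}}

Fix $y\in\R$. Let $f$ be given by \eqref{barrier}, with a number $r\ge\gamma$ to be chosen below, and put
\[
X_k=Y_k-y,\qquad V_k=1+r^2+2\delta^2-\sum_{i=1}^ka_i,\qquad k=0,\dots,n.
\]
The sequence $(V_k)$ is predictable and nonincreasing. By \eqref{B1},
\begin{equation}\label{Vn}
r^2+\delta^2\le V_n\le r^2+3\delta^2\le(r+2\delta)^2 .
\end{equation}

Consider step $k$, and write $s=X_{k-1}$, $v=V_k$ and $a=a_k$. These variables are $\F_{k-1}$-measurable, and $V_{k-1}=v+a$. We use \eqref{space} with $t=\eta_k$ together with \eqref{B2}, and then \eqref{time} together with $a\le\gamma^2\le\gamma\sqrt v$. This gives
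\begin{align*}
\E[f(X_k,V_k)|\F_{k-1}]&\le f+\tfrac12af_{ss}+C\gamma a\,(1+\lambda\sqrt v\,)\,w,\\
f(X_{k-1},V_{k-1})&\ge f+af_v-C\gamma a\,w .
\end{align*}
Note that $\lambda\sqrt v\,w\le(1+\lambda^2v)w\le w+\lambda^2/\sqrt v$. Subtracting and applying \eqref{super}, we find
\begin{equation}\label{step}
\E[f(X_k,V_k)|\F_{k-1}]-f(X_{k-1},V_{k-1})\le\Big(C_0\gamma-\frac r4\Big)a_k\,w+C_0\lambda^2\gamma\,\frac{a_k}{\sqrt{V_k}},
\end{equation}
where $C_0\ge1$ is an absolute constant, independent of $r$. Choose $r=4C_0\gamma$, so that the first term on the right vanishes. For the second, $a_k\le\gamma^2\le V_k$ implies $V_{k-1}\le2V_k$, whence
\[
\sum_{k=1}^n\frac{a_k}{\sqrt{V_k}}\le3\sum_{k=1}^n\big(\sqrt{V_{k-1}}-\sqrt{V_k}\,\big)\le3\sqrt{V_0-V_n}\le3\sqrt2 .
\]
Take expectations in \eqref{step} and sum over $k$. By \eqref{Vn} and the second part of Lemma \ref{lem1},
\[
\PP(Y_n\ge y)\le\E[f(X_n,V_n)]\le f(-y,V_0)+C\lambda^2\gamma .
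\]

It remains to evaluate $f(-y,V_0)$. We have $1\le\sqrt{V_0}\le1+r+2\delta$ and $V_0/r^2\le1+3/\gamma^2$. Moreover, $u\mapsto\Phi(-y/u)$ is $1$-Lipschitz on $[1,\infty)$, because $|z|\varphi(z)\le1$. Hence
\[
f(-y,V_0)\le\Phi(-y)+(r+2\delta)+r+\delta+e^8r\log(1+3/\gamma^2).
\]
Writing $\Delta$ for the right side of \eqref{unif}, we have shown that $\PP(Y_n\ge y)\le\Phi(-y)+\Delta$. In particular, $\PP(Y_n\le y)\ge\Phi(y)-\Delta$. The same estimate for $(-\eta_i)$ and $-y$ reads $\PP(Y_n\le y)\le\Phi(y)+\Delta$. \qed

\subsection{Proof of Theorem \ref{th1}}

Let first $x\ge0$. With $\lambda$ as in \eqref{lambda}, so that $0\le\lambda\epsilon<1$, put
\[
b=\sqrt{1+\delta^2},\qquad L=\frac{b^2\lambda^2}{2(1-\lambda\epsilon)},\qquad \Psi=\sum_{i=1}^n\psi_i(\lambda),\qquad
R=\epsilon|\log\epsilon|+\delta+\lambda^2\epsilon+\lambda\delta^2 .
\]
Clearly $\lambda^2/2\le L$, and $\Psi\le L$ by \eqref{psi} and (A2). Definitions \eqref{xhat} and \eqref{lambda} give $x=b\hx+\epsilon\hx^2/2$ and $L=\lambda b\hx/2$, so that
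\begin{equation}\label{legendre}
\lambda x-L=\tfrac12\lambda\hx\,(b+\epsilon\hx)=\tfrac12\hx^2 .
\end{equation}

Each factor $e^{\lambda\xi_i}/m_i(\lambda)$ has conditional mean one. Thus $d\PP_\lambda=e^{\lambda S_n-\Psi}d\PP$ defines a probability measure equivalent to $\PP$, the \emph{conjugate measure}. Write $\E_\lambda$ for its expectation, and let
\[
h(s)=e^{-\lambda(s-x)}\mathbf 1_{\{s>x\}},\qquad I=\E_\lambda[h(S_n)],\qquad J=\int_{\R} h(s)\varphi(s-\lambda)\,ds .
\]
By \eqref{legendre} and the identity $\varphi(s)=e^{-\lambda s+\lambda^2/2}\varphi(s-\lambda)$,
\begin{equation}\label{pq}
\begin{aligned}
p&:=e^{\hx^2/2}\,\PP(S_n>x)=\E_\lambda\big[e^{\Psi-L}h(S_n)\big],\\
q&:=e^{\hx^2/2}\big(1-\Phi(x)\big)=e^{\lambda^2/2-L}J .
\end{aligned}
\end{equation}
We have to show that $|p-q|\le CR$. Both $p$ and $q$ lie in $[0,1]$. If $\lambda\epsilon>1/2$, then $R\ge\lambda^2\epsilon>1/(4\epsilon)\ge1/2$, and there is nothing to prove. So assume that $\lambda\epsilon\le1/2$.

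Integrating the first bound of \eqref{tilted} once and twice, with $\psi_i(0)=\psi_i'(0)=0$, and using (A2), we get
\begin{equation}\label{drift}
\Big|\sum_{i=1}^n\psi_i'(\lambda)-\lambda\Big|\le C\lambda^2\epsilon+\lambda\delta^2\le CR,\qquad
\Big|\Psi-\frac{\lambda^2}2\Big|\le C\lambda^3\epsilon+\lambda^2\delta^2\le C\lambda R .
\end{equation}
Under $\PP_\lambda$, the conditional law of $\xi_i$ given $\F_{i-1}$ is the original one weighted by $e^{\lambda\xi_i}/m_i(\lambda)$. Hence $\eta_i=\xi_i-\psi_i'(\lambda)$ are martingale differences under $\PP_\lambda$, with
\[
\E_\lambda[\eta_i^2|\F_{i-1}]=\psi_i''(\lambda),\qquad
\E_\lambda[|\eta_i|^3|\F_{i-1}]\le8\,\E_\lambda[|\xi_i|^3|\F_{i-1}]\le8\,\E[|\xi_i|^3e^{\lambda\xi_i}|\F_{i-1}].
\]
By Lemma \ref{lem3} and (A2), Theorem \ref{th2} applies to them with $a_i=\sigma_i^2$ and $\gamma=C_1\epsilon$, for a large absolute constant $C_1\ge 4$. Since $2+1/\gamma\le\epsilon^{-2}$, the right side of \eqref{unif} is at most $CR$. By \eqref{drift} we also have $|S_n-\lambda-Y_n|\le CR$. As $\Phi$ is $1$-Lipschitz, it follows that
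\[
\sup_{y\in\R}\big|\PP_\lambda(S_n\le y)-\Phi(y-\lambda)\big|\le CR .
\]
Now $h=\int_0^1\mathbf 1_{\{h>u\}}\,du$, and each set $\{h>u\}$ is an interval. Consequently $|I-J|\le CR$.

Next, $L-\lambda^2/2\le\lambda^2(\delta^2+\lambda\epsilon)\le\lambda R$. Together with \eqref{drift}, this shows that $\Psi-L$ and $\lambda^2/2-L$ both lie in $[-C_2\lambda R,0]$, for an absolute constant $C_2$. With $\kappa=e^{-C_2\lambda R}$, we read from \eqref{pq} that $\kappa I\le p\le I$ and $\kappa J\le q\le J$. Therefore
\[
|p-q|\le|I-J|+(1-\kappa)J\le CR+C_2R\,\lambda J\le CR,
\]
because $\lambda J\le\int_x^\infty\lambda e^{-\lambda(s-x)}ds\le1$. This proves \eqref{main} for $x\ge0$.

The differences $(-\xi_i)$ satisfy (A1) and (A2) as well. For $x<0$, we thus obtain \eqref{main} with $\PP(S_n<x)$ in place of $\PP(S_n\le x)$. The right side of \eqref{main} is continuous in $x$, so taking limits from the right gives \eqref{main} itself.

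Finally, $\lambda\le\hx\le|x|$, $\epsilon\le1/2$ and $\delta\le1$, so that
\[
\lambda^2\epsilon\le\frac{x^2\,\epsilon|\log\epsilon|}{\log2},\qquad
\delta+\lambda\delta^2\le(1+|x|)\,\delta\le\frac{2(1+x^2)\,\delta}{1+|x|}.
\]
Hence \eqref{main} implies \eqref{FGL}. \qed

\end{document}
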